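# SHARP LIMITS OF THE VECTOR SMALL-GAIN THEOREM WITH ASYMPTOTIC ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vector small-gain theorem of Karafyllis and Jiang derives input-to-state stability from estimates with a uniformly decaying term, and it covers one-sided Lipschitz differential equations. For time-invariant Lipschitz equations, uniform decay can be replaced by a uniform bound together with an estimate of upper limits. We show that this improvement fails for one-sided Lipschitz equations, and we find its exact range. Consider continuous time-invariant systems on $\Re^n$, with closed input set and compact disturbance set, whose rate of contraction is limited by a concave modulus $\omega$. The improvement holds for all of them if and only if $n=1$ or $\int_0^1 ds/\omega(s)=\infty$. Forward completeness implies bounded reachable sets for all of them if and only if $n\le2$ or the same integral diverges. We also determine how fast the test inputs must switch. For globally stable systems with global Lipschitz constant $L$, it suffices to check upper limits along inputs with at most $e^{\lambda t}$ constant pieces on $[0,t]$, for large $t$, if $\lambda>L$. In general this does not suffice if $\lambda<L$.

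## 1. Introduction

Nonlinear small-gain theorems establish input-to-state stability (ISS) [16] of a large system from estimates on its parts. Since the work of Jiang, Teel and Praly [7], their trajectory-based proofs have taken two routes. The first follows a decaying transient around the feedback loops. The second proves only that solutions are uniformly bounded and that each has a small upper limit. It then appeals to the superposition theorem of Sontag and Wang [17], by which these two properties imply ISS for locally Lipschitz differential equations. Dashkovskiy, Rüffer and Wirth [4] treated general networks in this way; see also the survey [12]. The second route needs less information, since no rate of convergence has to be supplied.

The vector small-gain theorem of Karafyllis and Jiang [8] takes the first route. Its application to differential equations assumes only a one-sided Lipschitz condition. The authors point out that results built on [4] need Lipschitz regularity, because they rest on the superposition theorem. This raises a question: can the decaying term be removed from their theorem under their own regularity hypothesis?

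We show that it cannot, and we determine the regularity that is needed. The one-sided Lipschitz condition limits how fast solutions separate. What matters for superposition is how fast they approach one another. Our results concern continuous time-invariant systems with closed input set and compact disturbance set.

- Suppose that the speed of approach is limited by a concave modulus $\omega$. Then the superposition theorem and the asymptotic form of the small-gain theorem hold for all such systems exactly when $n=1$ or $\omega$ satisfies Osgood's condition (Theorem 3.1). For every other modulus there is a planar one-sided Lipschitz counterexample whose solutions are unique in both directions of time.
- In the same classes, forward completeness implies robust forward completeness exactly when $n\le2$ or $\omega$ satisfies Osgood's condition (Theorem 3.2).
- Suppose that the right-hand side has modulus of continuity $L\omega$. Let $N(t)$ be the number of constant pieces that a test input may have on $[0,t]$. The critical growth for the superposition theorem is $\int_{1/N(t)}^1 ds/\omega(s)\sim Lt$ (Theorem 4.1). This refines [17] even for Lipschitz systems.

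Failures of uniformity are known for infinite-dimensional systems [13] and for delay equations [3,11]. The examples given here are ordinary differential equations in dimensions two and three.

Section 2 contains results on the approximation of relaxed solutions. Section 3 states the main theorems and compares them with earlier work. Switching rates are treated in Section 4, the counterexamples in Section 5, and conclusions in Section 6. The longer proofs are in the Appendix.

**Notations**

- $K_\infty$ and $KL$ are the usual classes of comparison functions, $|\cdot|$ is the Euclidean norm, and $\mathrm{co}$ denotes the convex hull. We write $s^\pm=\max\{\pm s,0\}$.
- Inequalities, suprema and upper limits of vectors are taken componentwise. $MAX$ is the componentwise maximum, and $\mathbf 1=(1,\dots,1)'$.
- Inputs are measurable and locally bounded, and $\|u\|=\sup_{t\ge0}|u(t)|$. A piecewise constant input $w$ is right-continuous, with finitely many jumps on each compact subinterval of its domain. $N_w(t)$ is one plus the number of its jumps in $(0,t)$.
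- A *modulus* is a continuous concave function $\omega:\Re_+\to\Re_+$ with $\omega(0)=0$ and $\omega(s)\ge s$. It is increasing and subadditive. For $s>0$ we set
$$\Phi(s)=\int_s^1\frac{dr}{\omega(r)}.$$
The function $\Phi$ is decreasing, and
$$\Phi(s/c)\le\Phi(s)+\log c\quad\text{for } c\ge1. \tag{1.1}$$
- We call $\omega$ an *Osgood modulus* if $\Phi(0^+)=\infty$. Moduli equal to $s$ or $s\log(1/s)$ near zero are Osgood. Those equal to $s\log^2(1/s)$ or $s^\alpha$, $0<\alpha<1$, near zero are not.

## 2. Approximation of Relaxed Solutions on Non-Compact Intervals

Let $W$ be a non-empty compact subset of a Euclidean space, and let $f:\Re^n\times W\to\Re^n$ be continuous. Consider
$$\dot x=f(x,w),\qquad w(t)\in W. \tag{2.1}$$
Solutions need not be unique. A *relaxed solution* is a locally absolutely continuous function $z$ with $\dot z\in\mathrm{co}\,f(z,W)$ almost everywhere.

We use a standard compactness fact [2]: a locally uniformly bounded sequence of solutions has a subsequence converging locally uniformly to a relaxed solution. We consider two kinds of regularity:
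$$(x-y)'\big(f(x,w)-f(y,w)\big)\ge-L|x-y|\,\omega(|x-y|), \tag{2.2}$$
$$|f(x,w)-f(y,w)|\le L\,\omega(|x-y|). \tag{2.3}$$
The second implies the first. The next three propositions are proved in the Appendix.

**Proposition 2.1:** *Let $\omega$ be an Osgood modulus. Suppose that on each bounded subset of $\Re^n$, (2.2) holds for some $L>0$ and all $w\in W$. Let $z$ be a relaxed solution on $[0,T)$, where $0<T\le\infty$, and let $r:[0,T)\to(0,\infty)$ be continuous. Then some solution $x$ on $[0,T)$ with a piecewise constant input satisfies $|x(t)-z(t)|\le r(t)$ for all $t$.*

**Proposition 2.2:** *Let $\omega$ be an Osgood modulus, let $L>0$, and let $z$ be a bounded relaxed solution on $\Re_+$. Suppose that (2.3) holds for all $w\in W$ on the set of points at distance at most $1$ from $z(\Re_+)$. Then for every $\varepsilon\in(0,1]$ there are a piecewise constant input $w$, a corresponding solution $x$ and a constant $C$ such that*
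$$|x(t)-z(t)|\le\varepsilon,\qquad \Phi\big(1/N_w(t)\big)\le Lt+C\sqrt{t+1},\qquad t\ge0. \tag{2.4}$$

In the plane, finite escape passes from relaxed solutions to solutions under continuity alone.

**Proposition 2.3:** *Let $n\le2$. If (2.1) has an unbounded relaxed solution on a bounded interval $[0,T)$, then it has an unbounded solution on an interval $[0,T')$ with $T'\le2T$.*

The following consequence links these results to stability.

**Corollary 2.4:** *Suppose that $n=1$, or that $f$ and $\omega$ satisfy the hypotheses of Proposition 2.1. Let $K\subset\Re^n$ be compact, and suppose that for every $T$ some solution stays in $K$ on $[0,T]$. Then for every $\varepsilon>0$ some solution stays within distance $\varepsilon$ of $K$ on $\Re_+$.*

**Proof:** Compactness gives a relaxed solution $z:\Re_+\to K$. In the second case, apply Proposition 2.1.

Let $n=1$, and let $I\subseteq K$ be the closure of the interval $z(\Re_+)$. There is $\xi\in I$ with $0\in\mathrm{co}\,f(\xi,W)$. Otherwise $f$ would have one sign and be bounded away from zero on $I\times W$, and $z$ would be unbounded. If $f(\xi,w)=0$ for some $w$, take the constant solution. If not, there are $w_+,w_-\in W$ and $\varepsilon'\in(0,\varepsilon]$ with $f(\cdot,w_+)>0>f(\cdot,w_-)$ on $[\xi,\xi+\varepsilon']$. Switching between these values at the ends of this interval gives the required solution. ◁

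## 3. An Asymptotic Small-Gain Theorem and Its Range of Validity

### 3.A. Review of the Framework

From now on, a *system* is an equation
$$\dot x=f(x,u,d),\qquad x\in\Re^n,\quad u\in U,\quad d\in D, \tag{3.1}$$
where $U\subseteq\Re^m$ is closed and contains $0$, $D\subset\Re^l$ is non-empty and compact, $f$ is continuous, and $f(0,0,d)=0$. We write $w=(u,d)$. The regularity hypothesis of [8] is the following.

**(A1)** There is a symmetric positive definite matrix $P$ such that every bounded $S\subset\Re^n\times U$ admits a constant $L$ with
$$(x-y)'P\big(f(x,u,d)-f(y,u,d)\big)\le L|x-y|^2\quad\text{for }(x,u),(y,u)\in S,\ d\in D.$$

The growth hypothesis (A2) of [8] holds automatically for (3.1). Given a modulus $\omega$, we also consider:

**(B)** Every bounded $S\subset\Re^n\times U$ admits $L>0$ such that (2.2) holds for $(x,u),(y,u)\in S$ and $d\in D$.

**(C)** The same, with (2.3) in place of (2.2).

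The properties below are required of all solutions. In the first three, $u$ ranges over bounded inputs.

- The system is *globally stable* (GS) if $|x(t)|\le\max\{\sigma(|x(0)|),\gamma(\|u\|)\}$ for some $\sigma,\gamma\in K_\infty$. Maximal solutions are then defined on $\Re_+$.
- A GS system has the *asymptotic gain property* if $\limsup_{t\to\infty}|x(t)|\le\gamma(\|u\|)$ for some $\gamma\in K_\infty$. It has the *limit property* if this holds with $\liminf$.
- The system is *ISS* if $|x(t)|\le\beta(|x(0)|,t)+\gamma(\|u\|)$ for some $\beta\in KL$ and $\gamma\in K_\infty$.
- It is *forward complete* if all maximal solutions are defined on $\Re_+$. It is *robustly forward complete* (RFC) if in addition, for all $R$ and $T$, the solutions with $|x(0)|\le R$ and $\|u\|\le R$ are uniformly bounded on $[0,T]$.

### 3.B. The Main Results

Let $V:\Re^n\to\Re^k_+$ be continuous, with $a_1(|x|)\le\max_iV_i(x)\le a_2(|x|)$ for some $a_1,a_2\in K_\infty$. Let $\Gamma_i(s)=\max_j\gamma_{i,j}(s_j)$, where the gains $\gamma_{i,j}:\Re_+\to\Re_+$ are continuous, non-decreasing and zero at zero. We say that a system satisfies (H1-3) if the following hold for some such $V,\Gamma$ and some $\sigma,\zeta\in K_\infty$.

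**(H1)** Every solution with bounded input satisfies, as long as it exists,
$$V(x(t))\le MAX\Big\{\mathbf 1\sigma(|x(0)|),\ \Gamma\big(\sup_{0\le\tau\le t}V(x(\tau))\big),\ \mathbf 1\zeta(\|u\|)\Big\}. \tag{3.2}$$

**(H2)** For every bounded solution on $\Re_+$ with bounded input, the vector $\bar V=\limsup_{t\to\infty}V(x(t))$ satisfies
$$\bar V\le MAX\{\Gamma(\bar V),\ \mathbf 1\zeta(\|u\|)\}. \tag{3.3}$$

**(H3)** $(\gamma_{i_1,i_2}\circ\dots\circ\gamma_{i_r,i_1})(s)<s$ for all $s>0$, all $r\ge1$ and all distinct $i_1,\dots,i_r$.

Theorem 3.1 of [8] gives ISS under (A1) and (H3) when (3.2) holds with a $KL$ term $\sigma(|x(0)|,t)$. That estimate implies (H1). Applied on $[t/2,t]$, it also implies (H2). The next theorem says when these two consequences are enough.

**Theorem 3.1:** *For an integer $n\ge1$ and a modulus $\omega$, the following statements are equivalent.*

**(i)** *$n=1$ or $\omega$ is an Osgood modulus.*

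**(ii)** *Every GS system on $\Re^n$ that satisfies (B) and has the limit property is ISS.*

**(iii)** *Every system on $\Re^n$ that satisfies (B) and (H1-3) is ISS.*

**(iv)** *Every system on $\Re^n$ that satisfies (A1), (C) and (H1-3) with $\Gamma=0$, and whose solutions are unique forward and backward in time for each input, is ISS.*

For completeness of solutions the critical regularity is the same, but the critical dimension is different.

**Theorem 3.2:** *For an integer $n\ge1$ and a modulus $\omega$, the following statements are equivalent.*

**(i)** *$n\le2$ or $\omega$ is an Osgood modulus.*

**(ii)** *Every forward complete system on $\Re^n$ that satisfies (B) is RFC.*

**(iii)** *Every forward complete system on $\Re^n$ that satisfies (A1) and (C) is RFC.*

**Remark 3.3:** Hypothesis (B) is not used when $n=1$ in Theorem 3.1, or when $n\le2$ in Theorem 3.2. It is also unnecessary when $f$ is affine in $(u,d)$ and $U,D$ are convex, since relaxed solutions are then solutions by Filippov's selection lemma. On the negative side, the modulus $s\log^2(1/s)$ gives counterexamples that are locally Hölder continuous with every exponent less than one.

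**Comparison with existing results:** For locally Lipschitz $f$, statement (ii) of Theorem 3.1 is due to Sontag and Wang [17]; see [1] for Lipschitz inclusions. Statement (ii) of Theorem 3.2 is due in that case to Lin, Sontag and Wang [10]. The passage from superposition to a small-gain theorem is the method of [4].

For Lipschitz $f$, Proposition 2.1 is essentially the infinite-time relaxation theorem of Ingalls, Sontag and Wang [6]. We follow their plan of working backward in time and passing to a limit, and we use the extremal aiming rule of [9] for the individual steps. Approximation on compact intervals is known under moduli of uniqueness type [14] and under one-sided Lipschitz conditions [5]. Proposition 2.1 is thus a combination of known ideas. To our knowledge, the failure under (A1), the sharpness in $\omega$ and $n$, and the matching bounds of Section 4 are new.

## 4. The Switching Rate of the Test Inputs

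The superposition theorem asks for an asymptotic estimate along every input. We now ask how many switchings are needed to detect that ISS fails.

For $g:\Re_+\to[1,\infty)$, let $\mathcal P_g$ be the set of bounded piecewise constant inputs $w=(u,d)$ with $N_w(t)\le g(t)$ for all sufficiently large $t$. A property holds *along $\mathcal P_g$* if its defining inequality holds for the inputs in $\mathcal P_g$. Define
$$\kappa(g)=\liminf_{t\to\infty}\frac1t\int_{1/g(t)}^1\frac{ds}{\omega(s)}.$$

**Theorem 4.1:** *Let $\omega$ be a modulus and $L>0$.*

**(a)** *Suppose that $\kappa(g)>L$. If a GS system satisfies (2.3) for all $x,y,w$ and has the limit property along $\mathcal P_g$, then it is ISS.*

**(b)** *Suppose that $\kappa(g)<L$. Then some planar GS system satisfies (A1), satisfies (2.3) for all $x,y,w$, has the asymptotic gain property along $\mathcal P_g$, and is not ISS.*

**(c)** *The limit property along $\mathcal P_g$ implies ISS for all GS systems satisfying (C) if and only if $\kappa(g)=\infty$.*

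**Comment on Theorem 4.1:** For $\omega(s)=s$ we have $\kappa(g)=\liminf t^{-1}\log g(t)$. The critical growth for Lipschitz constant $L$ is therefore $e^{Lt}$. A bound $g$ serves all locally Lipschitz systems exactly when it grows faster than every exponential. For $\omega(s)=s\log(1/s)$ near zero, the critical growth is $\exp(e^{Lt})$. If Osgood's condition fails, then $\kappa(g)=0$ for every $g$, and no switching rate suffices. We make no claim when $\kappa(g)=L$.

## 5. Examples

The first example is modelled on the system $\dot x_1=\sqrt{|x_1|}+|x_2|$, $\dot x_2=\pm1$, which goes back to Pliś [15] (see also [2]), and on an example in [6]. In Pliś's system the root acts on both sides of $x_1=0$. This violates (A1) and expels all solutions in a bounded time. We keep the singular term only on the side from which solutions arrive.

**Example 5.1:** Let $\omega$ be any modulus and $\delta\in(0,1]$. Define
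$$\psi(s)=\begin{cases}\delta\min\{s,\,1-s\},& s\le1,\\ \min\{\omega(s-j),\ \delta(j+1-s)\},& s\in[j,j+1],\ j=1,2,\dots\end{cases}$$
$$\chi(s)=\min\{1,(4s-1)^+\},\qquad p(x_2,u)=\min\big\{1,\ |x_2|+\big||u|-1\big|\big\}.$$
With $U=\Re$, consider
$$\dot x_1=-\psi(x_1)-\delta\chi(x_1)\,p(x_2,u),\qquad \dot x_2=\delta(u-x_2). \tag{5.1}$$

*1) Regularity.* We claim that $|\psi(s)-\psi(s')|\le\omega(s'-s)$ for $s<s'$. Within one interval of the definition, $\psi$ is a minimum of two functions with this property. Suppose that $s,s'$ do not share such an interval. If $s\ge0$, each shares an interval with a zero of $\psi$ in $[s,s']$, so both values lie in $[0,\omega(s'-s)]$. If $s<0$, then $s'>1$ and $0\le\psi(s')-\psi(s)\le\delta(1-s)\le s'-s$. This proves the claim.

Moreover, $\psi(s)+\delta s$ is non-decreasing, since it is continuous and is a minimum of non-decreasing functions on each interval. The remaining terms of (5.1) form a vector field with Lipschitz constant at most $6\delta$ in $x$. Hence (A1) holds with $P=I$ and $L=7\delta$, and (2.3) holds globally with $L=1+6\delta$.

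*2) Global stability.* Since $x_1\dot x_1\le0$, the function $|x_1|$ is non-increasing. Also,
$$|x_2(t)|\le\max\{|x_2(0)|,\|u\|\},\qquad \limsup_{t\to\infty}|x_2(t)|\le\|u\|. \tag{5.2}$$

*3) The system is not ISS.* Let $j\ge1$ be an integer and $x(0)=(j,0)$. Let $u$ take the values $1,-1,1,\dots$ on consecutive intervals of length $h$. The function $b(t)=\delta\int_0^tu$ takes values in $[0,\delta h]$, and
$$x_2(t)=b(t)-\delta\int_0^te^{-\delta(t-s)}b(s)\,ds.$$
Thus $p\le|x_2|\le\delta h$. Since $\psi(s)\le\delta(j-s)$ for $s\le j$, we obtain
$$0\le j-x_1(t)\le\delta h\,(e^{\delta t}-1).$$
Suppose that an ISS estimate holds. Letting $h\to0$ gives $j\le\beta(j,t)+\gamma(1)$ for all $j$ and $t$. This is false for $j>\gamma(1)$ and large $t$.

*4) The integral of $p$.* Along every solution,
$$\int_I p(x_2(t),u(t))\,dt>0\quad\text{for every interval } I \text{ of positive length}. \tag{5.3}$$
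Otherwise $x_2=0$ and $|u|=1$ almost everywhere on $I$, which contradicts the equation for $x_2$.

Suppose now that $u$ is constant on an interval $I$ of length $\ell\le1$. If $|u|\le1/2$, then $p\ge1/2$. If $|u|>1/2$, let $J=\{t\in I:|x_2(t)|\le\delta\ell/16\}$. This is an interval or empty, because $x_2$ is monotone on $I$. On $J$ we have $|\dot x_2|\ge\delta/4$, so its length is at most $\ell/2$. In both cases $\int_Ip\ge\delta\ell^2/32$. By the Cauchy–Schwarz inequality, every piecewise constant input satisfies
$$\int_t^{t+1}p\ \ge\ \frac{\delta}{32\,N_u(t+1)}. \tag{5.4}$$

*5) Solutions for which $x_1$ does not tend to zero.* The function $x_1$ converges, and $|\dot x_1|\ge|\psi(x_1)|$. Its limit is therefore a zero of $\psi$, that is, a non-negative integer $j$. Suppose that $j\ge1$, and put $q=x_1-j\ge0$. For all $t$ beyond some $t_1$,
$$\dot q=-\omega(q)-\delta p. \tag{5.5}$$
By (5.3), $q$ is strictly decreasing, and hence it is positive. Therefore
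$$\Phi(q(t))\ge\Phi(q(t_1))+t-t_1. \tag{5.6}$$
If $\omega$ is not Osgood, then $\Phi$ is bounded above and (5.6) is impossible. **In that case $x_1(t)\to0$ for every initial state and every input.**

For any modulus, if $j\ge1$ and the input is piecewise constant, (5.4) and (5.5) give $q(t)\ge\delta^2/(32N_u(t+1))$. Then (1.1) and (5.6) yield the lower bound
$$\Phi\big(1/N_u(t)\big)\ge t-C\quad\text{for some } C \text{ and all large } t. \tag{5.7}$$

*6) Uniqueness when $\omega$ is not Osgood.* Forward uniqueness follows from (A1). Suppose that two solutions with the same input first meet at $t_0>0$. Their second components coincide at all times. Since $\psi$ is locally Lipschitz away from the positive integers, their first components meet at a positive integer $j$.

Just before $t_0$, these components equal $j+q$ and $j+\tilde q$, with $0<q<\tilde q$ by (5.3). Both $q$ and $\tilde q$ obey (5.5), so
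$$\frac{d}{dt}\int_q^{\tilde q}\frac{ds}{\omega(s)}=\delta p\Big(\frac1{\omega(q)}-\frac1{\omega(\tilde q)}\Big)\ge0.$$
The integral is positive and non-decreasing. It also tends to zero as $t\uparrow t_0$, because $1/\omega$ is integrable at zero. This contradiction proves backward uniqueness. ◁

In the remaining examples $\omega$ is not Osgood and $\delta=1$.

**Example 5.2:** The failure persists for feedback connections of exponentially ISS subsystems. Consider
$$\dot x_1=-\psi(x_1)-\chi(x_1)p(x_2,u)-(x_1-|x_3|)^+,\qquad \dot x_2=u-x_2, \tag{5.8a}$$
$$\dot x_3=x_1-x_3. \tag{5.8b}$$
This system satisfies (A1) and (C). Regard $x_3$ as an input of (5.8a). Then $|x_1(t)|\le e^{-t}|x_1(0)|+\|x_3\|$, so both subsystems are exponentially ISS with linear gains.

The added term only speeds up the decrease of $x_1$. By parts 2 and 5 of Example 5.1, $|x_1|$ decreases to zero for every input $x_3$. Thus (H1-3) hold with $V_i=|x_i|$, $\gamma_{3,1}(s)=s$ and all other gains zero. In particular, the loop gain in these estimates is zero.

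Now take a solution from part 3 of Example 5.1, and solve (5.8b) with $x_3(0)=j$. Since $x_1$ is non-increasing, $x_3\ge x_1\ge0$, and the added term vanishes. We obtain a solution of (5.8), so the connection is not ISS. ◁

**Example 5.3:** Two planar vector fields suffice for a loss of uniformity under switching. Let $D=\{-1,1\}$ and
$$\dot x_1=-\psi(x_1)-\chi(x_1)\min\{1,|x_2|\},\qquad \dot x_2=\chi(x_1)d-x_2.$$
This system satisfies (A1) and (C). For $x_1\ge1/2$ it is (5.1) with $u=d$, and for $x_1\le1/4$ it is $\dot x=-x$. In between, $\dot x_1\le-1/4$. Hence the origin is locally exponentially stable, and by part 5 every solution eventually obeys $\dot x=-x$. By part 3, the convergence from the single point $(1,0)$ is not uniform in $d$. ◁

**Example 5.4:** Consider
$$\dot x_1=x_3^2\big(\omega(x_1^-)+p(x_2,u)\big),\qquad \dot x_2=u-x_2,\qquad \dot x_3=x_3^3\big(1-x_1^+x_3^2\big). \tag{5.9}$$
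The only non-Lipschitz term is a non-increasing function of $x_1$, with modulus $\omega$, multiplied by the smooth non-negative factor $x_3^2$. Hence (A1) and (C) hold.

*The system is forward complete.* Suppose that a maximal solution has $t_{\max}<\infty$. Then $x_2$ is bounded, and so is $x_1^-$, because $x_1$ is non-decreasing. If $\int_0^{t_{\max}}x_3^2$ were finite, then $x_1$ and $x_3$ would be bounded too. So this integral is infinite. In particular, $x_3$ never vanishes, and $x_1$ is strictly increasing by (5.3).

If $x_1(t_1)>0$ for some $t_1$, then $x_3^2\le\max\{x_3^2(t_1),1/x_1(t_1)\}$ afterwards, which is impossible. Thus $q=-x_1$ is positive throughout, and $\frac{d}{dt}\Phi(q)\ge x_3^2$. This contradicts the fact that $\Phi$ is bounded above.

*The system is not RFC.* Take $x(0)=(0,0,1)$ and the input of part 3 of Example 5.1, for which $p\le h$. Suppose that $|x_3|\le R$ on $[0,1]$ for all $h$. Then $0\le x_1\le R^2h$ there. For $R^4h\le1/4$ we get $\dot x_3\ge\frac34x_3^3$, which forces escape by time $2/3$. This is a contradiction. ◁

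## 6. Conclusions

Under the one-sided Lipschitz hypothesis of [8], the uniformly decaying term in the vector small-gain theorem cannot be replaced by asymptotic estimates. For the time-invariant classes considered here, in dimension at least two, the replacement is valid exactly when the modulus limiting contraction satisfies Osgood's condition. One planar family shows both that this condition is necessary and that the switching exponent in Proposition 2.2 is optimal.

The extremal systems are not differentiable. The critical switching rate for smooth or polynomial systems is left open.

## Appendix-Proofs

Propositions 2.1 and 2.2 share a limiting argument.

**Lemma A.1:** *Let $z:[0,T)\to\Re^n$ and $r,\eta:[0,T)\to(0,\infty)$ be continuous. Let $0=\tau_0<\tau_1<\cdots$ tend to $T$, and let $N\ge1$. Suppose that for every $i\ge1$ and every $\xi$ with $|\xi-z(\tau_i)|\le\eta(\tau_i)$, there is a solution of (2.1) on the cell $[\tau_{i-1},\tau_i]$, whose input has at most $N$ constant pieces, such that*
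$$x(\tau_i)=\xi,\qquad |x(\tau_{i-1})-z(\tau_{i-1})|\le\eta(\tau_{i-1}),\qquad |x-z|\le r\ \text{ on the cell}.$$
*Then there is a solution on $[0,T)$ with $|x-z|\le r$ whose input has at most $N$ constant pieces on each cell.*

**Proof:** Starting from $\xi=z(\tau_j)$ and stepping backward, we obtain a solution $x^j$ on $[0,\tau_j]$. On a fixed cell, these solutions are uniformly bounded and uniformly Lipschitz. Their inputs there are described by $N$ points of $W$ and $N-1$ switching times. Along a diagonal subsequence, the solutions converge uniformly and these parameters converge on every cell. The inputs then converge almost everywhere to an input of the required form. Dominated convergence in the integral equation shows that the limit is a solution. ◁

**Proof of Proposition 2.1:** Choose $0=t_0<t_1<\cdots$ tending to $T$. Let $K_k$ be the set of points at distance at most $1$ from $z([t_k,t_{k+1}])$. On $K_k\times W$, let $M_k\ge1$ bound $|f|$, let $L_k>0$ be a constant for (2.2), and let $\nu_k$ be the modulus of uniform continuity of $f$ in $x$. Put $r_k=\frac12\min\{1,\min_{[t_k,t_{k+1}]}r\}$.

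Define $\eta(0)=r_0$ and
$$\Phi(\eta(t))=\Phi(\eta(t_k))+c_k(t-t_k)\quad\text{on }[t_k,t_{k+1}],$$
where $c_k\ge2L_k$ is so large that $\eta(t_{k+1})\le r_{k+1}$. Osgood's condition makes $\eta$ well defined and positive. It satisfies $\dot\eta=-c_k\omega(\eta)$.

Fix $k$, drop it from $M_k,L_k,\nu_k$, and put $\eta_*=\eta(t_{k+1})$. Divide $[t_k,t_{k+1}]$ into equal cells of length $h$, where
$$2Mh\le\eta_*,\qquad 2\nu(Mh)+2M^2h\le L\eta_*\omega(\eta_*). \tag{A.1}$$

Consider a cell $[t-h,t]$ and a point $\xi$ such that $e=\xi-z(t)$ satisfies $|e|\le\eta(t)$. Choose $w\in W$ maximizing $e'f(z(t),w)$. The closed ball of radius $Mh$ about $\xi$ lies in $K_k$. By Peano's theorem, there is a solution in this ball on $[t-h,t]$ with constant input $w$ and $x(t)=\xi$. On the cell,
$$|x-z|\le\eta(t)+2Mh\le2r_k\le r.$$
Since $|e|\le1$, for almost every $s$ in the cell we have
$$e'\dot z(s)\le e'f(z(t),w)+\nu(Mh),\qquad e'\dot x(s)\ge e'f(\xi,w)-\nu(Mh).$$
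Now $x(t-h)-z(t-h)=e-\int_{t-h}^t(\dot x-\dot z)$. Expanding the square and using (2.2) and (A.1), we get
$$\begin{aligned}|x(t-h)-z(t-h)|^2&\le\eta(t)^2+2h\big[L\eta(t)\omega(\eta(t))+2\nu(Mh)+2M^2h\big]\\&\le\eta(t)^2+4hL\eta(t)\omega(\eta(t)).\end{aligned}$$
The last expression is at most $\eta(t-h)^2$, because $\eta(t-h)\ge\eta(t)+2Lh\,\omega(\eta(t))$. Lemma A.1 applies with $N=1$. ◁

**Proof of Proposition 2.2:** Let $M\ge1$ bound $|f|$ at all points within distance $1$ of $z(\Re_+)$. Put $\varepsilon_k=(k+1)^{-1/2}$ for $k\ge0$. Define a positive decreasing function by
$$\eta(0)=\varepsilon/2,\qquad \dot\eta=-L(1+2\varepsilon_k)\,\omega(\eta)\quad\text{on }[k,k+1].$$
Define $s_k$ by $\omega(s_k)=\varepsilon_k\,\omega(\eta(k+1))$. The sequence $s_k$ decreases, and $s_k\le\eta(k+1)\le1/2$. Divide $[k,k+1]$ into $m_k=\lceil2M/s_k\rceil$ cells of length $h=1/m_k$. Then $2Mh\le s_k$ and $m_k\le3M/s_k$.

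*Step 1: One cell.* Let $[t-h,t]\subseteq[k,k+1]$ be a cell, and let $|\xi-z(t)|\le\eta(t)$. By (2.3), almost everywhere on the cell $\dot z$ lies within distance $L\omega(\eta(t)+Mh)$ of the convex set $\mathrm{co}\,f(\xi,W)$. The mean value of $\dot z$ on the cell therefore lies within that distance of some $v$ in this set.

By Carathéodory's theorem, $v$ is a convex combination $\sum_{i=0}^n\lambda_if(\xi,w_i)$. Apply each $w_i$ for a time $\lambda_ih$, and solve backward from $x(t)=\xi$. The solution stays within $Mh$ of $\xi$, so the mean value of $\dot x$ differs from $v$ by at most $L\omega(Mh)$. Subadditivity of $\omega$ gives
$$\begin{aligned}|x(t-h)-z(t-h)|&\le\eta(t)+hL\big[\omega(\eta(t))+2\omega(s_k)\big]\\&\le\eta(t)+hL(1+2\varepsilon_k)\,\omega(\eta(t))\le\eta(t-h).\end{aligned}$$
On the cell, $|x-z|\le\eta(t)+2Mh\le\varepsilon$. Lemma A.1 applies with $N=n+1$ and $r\equiv\varepsilon$.

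*Step 2: The number of pieces.* For $t\in[k,k+1]$, the resulting input satisfies $N_w(t)\le3M(n+1)(k+1)/s_k$. By (1.1),
$$\Phi(1/N_w(t))\le\Phi(s_k)+\log\big(3M(n+1)(k+1)\big).$$
Since $\omega$ is increasing and $\omega(s)\ge s$,
$$\Phi(s_k)-\Phi(\eta(k+1))\le\frac{\eta(k+1)}{\omega(s_k)}\le\frac1{\varepsilon_k}=\sqrt{k+1}.$$
Finally,
$$\Phi(\eta(k+1))=\Phi(\varepsilon/2)+L\sum_{i=0}^k(1+2\varepsilon_i)\le\Phi(\varepsilon/2)+L(k+1)+4L\sqrt{k+1}.$$
These three estimates give (2.4). ◁

**Proof of Proposition 2.3:** Adding the equation $\dot x_2=0$ if necessary, we may assume that $n=2$. Let $z$ be the unbounded relaxed solution.

*Step 1: Two kinds of times.* Let $t$ be a time at which $v=\dot z(t)$ exists and belongs to $\mathrm{co}\,F$, where $F=f(z(t),W)$. Call $t$ *tangential* if $v=\lambda f(z(t),w)$ for some $\lambda\in[0,1]$ and $w\in W$. Otherwise call it *transversal*.

At a transversal time, $v\ne0$. Let $\mu\ge1$ be the largest number with $\mu v\in\mathrm{co}\,F$. The point $\mu v$ lies on a supporting line of $\mathrm{co}\,F$. It is therefore a convex combination of two vectors $f_i=f(z(t),w_i)$, $i=1,2$. If a coefficient vanished, we would have $\mu v\in F$. The same would follow from the maximality of $\mu$ if $f_1,f_2$ were linearly dependent. Either case would make $t$ tangential. Hence $f_1,f_2$ are independent, and
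$$v=\alpha_1f_1+\alpha_2f_2,\qquad(\alpha_1,\alpha_2)\in(0,1)^2.$$

*Step 2: Exact connection at a transversal time.* For small $h>0$, choose solutions on $[0,h]$ of
$$\dot\xi_1=f(\xi_1,w_1),\quad \xi_1(0)=z(t),\qquad\qquad \dot\xi_2=-f(\xi_2,w_2),\quad \xi_2(0)=z(t+h).$$
As $h\to0$, uniformly for $(b_1,b_2)\in[0,1]^2$,
$$h^{-1}\big(\xi_1(hb_1)-\xi_2(hb_2)\big)=(b_1-\alpha_1)f_1+(b_2-\alpha_2)f_2+o(1).$$
Express this in the basis $f_1,f_2$. By the Poincaré–Miranda theorem, the left side vanishes at some point of the square for all small $h$. Thus a solution of (2.1) joins $z(t)$ to $z(t+h)$ in time at most $2h$. For small $h$, both this arc and $z([t,t+h])$ lie within distance $1$ of $z(t)$.

*Step 3: Replacement.* The intervals $[t,t+h]\subset[0,T)$ of Step 2 form a Vitali cover of the transversal times. Choose countably many disjoint ones that cover almost all of these times. On each, replace $z$ by the connecting arc, reparametrized linearly over that interval. Call the resulting curve $y$. It is unbounded, since $|y-z|\le2$.

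The function $y-z$ vanishes outside the chosen intervals and at their endpoints. For each $T_1<T$, it has a common Lipschitz constant on the intervals that begin in $[0,T_1]$. Hence $y$ is locally Lipschitz, and $\dot y=\dot z$ almost everywhere outside the intervals. Almost all of those remaining times are tangential. Filippov's selection lemma now gives Borel functions $\lambda(t)\in[0,2]$ and $w(t)\in W$ with
$$\dot y=\lambda(t)f(y,w(t))\quad\text{almost everywhere}.$$

*Step 4: Change of time.* Put $\tau(t)=\int_0^t\lambda$ and $\vartheta(s)=\min\{t:\tau(t)=s\}$. The curve $y$ is constant wherever $\tau$ is constant, so $x=y\circ\vartheta$ satisfies $x\circ\tau=y$. Also, $\vartheta(\tau(t))=t$ for almost every $t$ with $\lambda(t)>0$. A change of variables in the integral equation shows that $x$ solves (2.1) with input $w\circ\vartheta$. Since $y$ is unbounded, $\tau$ is not eventually constant. So $x$ is an unbounded solution on an interval $[0,T')$ with $T'\le2T$. ◁

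**Proof of Theorem 3.1:**

(i) ⇒ (ii): We may use the same $\gamma$ in GS and in the limit property, and assume that $\sigma(s)\ge s$.

**Claim:** *For all $R,s>0$ there is $T(R,s)$ such that every solution with $|x(0)|\le R$ and $\|u\|\le s$ satisfies $|x(t)|<2\gamma(s)$ at some $t\le T(R,s)$.*

Suppose not, and let $W=\{u\in U:|u|\le s\}\times D$. Then solutions with inputs in $W$ stay for arbitrarily long times in the compact set
$$K=\big\{x:\ 2\gamma(s)\le|x|\le\max\{\sigma(R),\gamma(s)\}\big\}.$$
Corollary 2.4 gives a solution with $\|u\|\le s$ and $|x(t)|\ge\frac32\gamma(s)$ for all $t$. This contradicts the limit property and proves the claim.

By GS and time invariance, the solutions in the claim satisfy
$$|x(t)|\le\sigma(2\gamma(s))\quad\text{for } t\ge T(R,s). \tag{A.2}$$
Put $\tilde\gamma(s)=\sigma(2\gamma(2s))$. Let $b(R,t)$ be the supremum of $\big(|x(\tau)|-\tilde\gamma(\|u\|)\big)^+$ over all $\tau\ge t$ and all solutions with bounded input and $|x(0)|\le R$. Then $b\le\sigma(R)$, and $b$ is non-decreasing in $R$ and non-increasing in $t$.

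Given $R,\varepsilon>0$, choose $s_0>0$ with $\tilde\gamma(s_0)\le\varepsilon$. Inputs with $\gamma(\|u\|)\ge\sigma(R)$ contribute zero to $b$. For any other input, let $s$ be the least of the numbers $s_0,2s_0,4s_0,\dots$ that is at least $\|u\|$. Only finitely many values of $s$ occur, and $\sigma(2\gamma(s))\le\max\{\varepsilon,\tilde\gamma(\|u\|)\}$. By (A.2), $b(R,t)\le\varepsilon$ for large $t$. It follows that
$$\beta(R,t)=Re^{-t}+\int_1^2\!\!\int_{t-1}^t b(\lambda R,\tau^+)\,d\tau\,d\lambda$$
is a $KL$ function with $\beta\ge b$. This is ISS with gain $\tilde\gamma$.

(ii) ⇒ (iii): Let $Q(a)=MAX\{a,\Gamma(a),\dots,\Gamma^{(k-1)}(a)\}$, where $\Gamma^{(i)}$ is the $i$-th iterate. Propositions 2.7 and 2.9 of [8] state that under (H3), for $v,a\in\Re_+^k$,
$$v\le MAX\{a,\Gamma(v)\}\ \Rightarrow\ v\le Q(a). \tag{A.3}$$
Define $\theta\in K_\infty$ by $\theta(s)=s+a_1^{-1}(\max_iQ_i(\mathbf 1s))$. Taking the supremum over $[0,t]$ in (3.2) and using (A.3), we obtain
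$$|x(t)|\le\max\{\theta(\sigma(|x(0)|)),\ \theta(\zeta(\|u\|))\}.$$
Thus the system is GS. Applying (A.3) to (3.3) gives $\limsup|x(t)|\le\theta(\zeta(\|u\|))$, and (ii) yields ISS.

(iii) ⇒ (iv): Hypothesis (C) implies (B).

(iv) ⇒ (i): Suppose that $n\ge2$ and $\omega$ is not Osgood. Take (5.1) together with $\dot x_i=-x_i$ for $3\le i\le n$. By parts 2 and 5 of Example 5.1, (H1-3) hold with $V_i=|x_i|$, $\Gamma=0$ and $\sigma(s)=\zeta(s)=s$. Parts 1 and 6 give the other hypotheses of (iv). By part 3, the system is not ISS. ◁

**Proof of Theorem 3.2:** The implication (ii) ⇒ (iii) is immediate. Example 5.4, with $\dot x_i=-x_i$ for $i>3$, proves (iii) ⇒ (i).

Assume (i), and suppose that a forward complete system satisfying (B) is not RFC. Then there are $R,T_0$ and solutions $x^j$, with inputs in one compact set $W$, such that $|x^j(0)|\le R$ and $\max_{[0,T_0]}|x^j|\to\infty$.

For each integer $\rho>R$, let $\tau_j(\rho)$ be the first time at which $|x^j|=\rho$. Along a diagonal subsequence, $\tau_j(\rho)\to\tau(\rho)\le T_0$ for every $\rho$. Since $f$ is bounded on bounded sets, $\tau(\rho+1)>\tau(\rho)$. Let $T=\lim\tau(\rho)$. On $[0,\tau(\rho)]$ we have $|x^j|\le\rho+1$ for large $j$. A further subsequence therefore converges locally uniformly on $[0,T)$ to a relaxed solution $z$ with $|z(\tau(\rho))|=\rho$.

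If $\omega$ is Osgood, apply Proposition 2.1 with $r\equiv1$. If $n\le2$, apply Proposition 2.3. In both cases we obtain an unbounded solution on a bounded interval, with input in $W$. This contradicts forward completeness. ◁

**Proof of Theorem 4.1:**

(a) Since $\kappa(g)>0$, the function $\Phi$ is unbounded above, and $\omega$ is Osgood. In the proof of (i) ⇒ (ii) of Theorem 3.1, the limit property was used only for the Claim. If the Claim fails, compactness gives a relaxed solution $z:\Re_+\to K$. Apply Proposition 2.2 with $\varepsilon=\min\{1,\gamma(s)/2\}$. We obtain a solution with $\|u\|\le s$ and $|x(t)|\ge\frac32\gamma(s)$ for all $t$.

By (2.4) and $\kappa(g)>L$, its input satisfies $\Phi(1/N_w(t))<\Phi(1/g(t))$ for large $t$. Thus $w\in\mathcal P_g$, which contradicts the limit property along $\mathcal P_g$. The rest of that proof is unchanged.

(b) Choose $\delta\in(0,1]$ such that $c=L/(1+6\delta)>\kappa(g)$, and multiply the right-hand side of (5.1) by $c$. The new system satisfies (A1), and it satisfies (2.3) globally with constant $L$. It is GS and not ISS.

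Suppose that $x_1$ does not tend to zero for some $u\in\mathcal P_g$. Rescaling time in (5.7) gives
$$\kappa(g)\ge\liminf_{t\to\infty}t^{-1}\Phi\big(1/N_u(t)\big)\ge c,$$
a contradiction. Hence $x_1\to0$ along $\mathcal P_g$, and (5.2) gives the asymptotic gain property along $\mathcal P_g$.

(c) If $\kappa(g)=\infty$, repeat the proof of (a), using the constant that (C) provides for $|u|\le s$ on the set of points within distance $1$ of $K$. If $\kappa(g)<\infty$, apply (b) with any $L>\kappa(g)$. ◁
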